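\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\al}{\alpha}
\newcommand{\om}{\omega}
\newcommand{\si}{\sigma}
\newcommand{\la}{\lambda}
\newcommand{\ka}{\kappa}
\renewcommand{\Re}{\operatorname{Re}}
\def\QED{~\rule[-0.5pt]{5pt}{5pt}\par\medskip}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{statement}{\bf Statement}

\title{On an elementary proof of boundedness for the three-state Moore--Greitzer compressor model under nonlinear proportional--integral control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Shiriaev, Freidovich, Shepeljavyi, Robertsson and Johansson showed that a nonlinear PI controller keeps all solutions of the three-state Moore--Greitzer model bounded when its gains satisfy the circle criterion for the surge subsystem. We derive this theorem by differentiating one explicit function, a sum of three squares. No matrix inequality or integral estimate is needed, and the stall variable is treated simply as a bounded signal. The only consequences of the circle criterion that we use are two sign conditions on the gains, so boundedness holds for every controller of the family that satisfies these two conditions.
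\end{abstract}

\begin{flushleft}
\textbf{Keywords:} Nonlinear systems; Lagrange stability; Lyapunov functions; Moore--Greitzer compressor model.
\end{flushleft}

\section{Introduction}

The three-state model of Moore and Greitzer \cite{MooG86} describes surge and rotating stall in an axial compressor. In the notation of \cite{Shi26} it reads
\begin{align}
\dot\phi&=\tfrac32\phi-\psi+\tfrac12W(\phi)-3R(1+\phi),\qquad W(\phi)\triangleq1-(1+\phi)^3,\label{phi}\\
\dot\psi&=\tfrac{1}{\beta^2}(\phi-u),\label{psi}\\
\dot R&=-\si R^2-\si R\,(2\phi+\phi^2),\qquad R(0)\ge0,\label{R}
\end{align}
where $\phi$ and $\psi$ are the flow and pressure-rise deviations, $R$ is the stall variable, $u$ is the control, and $\si,\beta>0$. The loop is closed by the nonlinear PI controller
\begin{equation}\label{ctrl}
u=\phi-\beta^2\bigl\{\la_\phi\phi+\la_\psi\psi+\la_zz+\al W(\phi)\bigr\},\qquad \dot z=-\phi .
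\end{equation}
The restriction of the system to the invariant set $R=0$ is called the surge subsystem.

The main result of Shiriaev et al.\ \cite[Theorem~1]{Shi26} is that all solutions of \eqref{phi}--\eqref{ctrl} are bounded if the gains satisfy the circle criterion for the surge subsystem, that is, conditions (H1)--(H2) below. Their proof, the only one known to us, uses the Kalman--Yakubovich--Popov lemma to solve two non-strict matrix inequalities. It then combines integral identities for $R$ with the explicit solution of \eqref{R} to rule out an unbounded trajectory.

This note gives a direct proof, under the weaker assumption
\begin{equation}\label{signs}
\la_z<0,\qquad \la_\psi+2\al<0 .
\end{equation}
The reason for boundedness is that, for large $|\phi|$, the cubic term of $W$ outweighs both the linear terms in $\phi$ and the coupling with $R$. After a linear change of variables, the system becomes an oscillator with cubic damping coupled to a stable first-order filter. Its energy, with a bounded shift of the velocity, decreases whenever it is large.

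The ingredients are classical. That a superlinear nonlinearity can give boundedness without absolute stability is the theme of Arcak, Larsen and Kokotovi\'c \cite{ArcLK02}; see also Arcak and Teel \cite{ArcT02} for Lur'e systems with inputs. For forced oscillators with nonlinear damping, see \cite{Har19} and its references. The change of variables is the usual normal form for relative degree one \cite{Kha02}. Correcting an energy by a cross term is a standard device of boundedness theory \cite{Yos66}, and we write the correction in the manner of backstepping \cite{KrsKK95}. Our contribution is to apply these ideas to \eqref{phi}--\eqref{ctrl}. The proof of the theorem relies on no result from these works or from \cite{Shi26}.

Two short preliminaries complete this section. The theorem is proved in Section~\ref{main}, and Section~\ref{remarks} contains some consequences.

\subsection{Preliminaries: on the signs of the controller gains}

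Put
\[
m\triangleq-(\la_\psi+2\al),\qquad
{\cal A}=\begin{bmatrix}\frac32&-1&0\\ \la_\phi&\la_\psi&\la_z\\ -1&0&0\end{bmatrix},\qquad
{\cal B}=\begin{bmatrix}\frac12\\ \al\\ 0\end{bmatrix},\qquad
{\cal C}=\begin{bmatrix}1&0&0\end{bmatrix}.
\]
Then $T(s)\triangleq{\cal C}(sI-{\cal A})^{-1}{\cal B}=b(s)/a(s)$, where
\[
b(s)=\tfrac12s(s+m),\qquad
a(s)=\det(sI-{\cal A})=s^3-\bigl(\la_\psi+\tfrac32\bigr)s^2+\bigl(\la_\phi+\tfrac32\la_\psi\bigr)s-\la_z .
\]
The hypotheses of \cite[Theorem~1]{Shi26} are the following.
\begin{itemize}
\item[(H1)] $({\cal A},{\cal B})$ is controllable, $({\cal C},{\cal A})$ is observable, and $\Re T(j\om)+\frac34|T(j\om)|^2\ge0$ for all $\om\ge0$.
\item[(H2)] ${\cal A}-\frac34{\cal B}{\cal C}$ is a Hurwitz matrix.
\end{itemize}

\begin{statement}\label{st1}
Conditions {\rm(H1)--(H2)} imply \eqref{signs}.\hfill\QED
\end{statement}
{\em Proof:\/} The characteristic polynomial of ${\cal A}-\frac34{\cal B}{\cal C}$ is
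\[
\chi(s)=a(s)+\tfrac34b(s)=s^3+c_2s^2+c_1s+c_0,\qquad c_0=-\la_z .
\]
By (H2) its coefficients are positive, so $\la_z<0$. In particular $a(0)\neq0$. For small $\om>0$, multiplying the inequality in (H1) by $2|a(j\om)|^2$ gives
\begin{equation}\label{freq}
0\le2\Re\bigl\{b(j\om)\overline{\chi(j\om)}\bigr\}=(mc_1-c_0)\,\om^2+(c_2-m)\,\om^4 .
\end{equation}
Dividing by $\om^2$ and letting $\om\to0$, we get $mc_1\ge c_0>0$. Hence $m>0$.\hfill\QED

\subsection{Preliminaries: on a bound for the stall variable}

\begin{statement}\label{st2}
As long as a solution of \eqref{phi}--\eqref{ctrl} exists, $0\le R(t)\le\bar R\triangleq\max\{1,R(0)\}$.\hfill\QED
\end{statement}
{\em Proof:\/} As observed in \cite{Shi26}, equation \eqref{R} can be written as $\dot R=\si R\,[\,1-R-(1+\phi)^2]$. Thus $R$ does not change sign, and it decreases whenever $R>1$.\hfill\QED

\section{Main result: on boundedness of the closed-loop solutions}\label{main}

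\begin{theorem}\label{thm}
Let the gains of the controller \eqref{ctrl} satisfy {\rm(H1)--(H2)} or, more generally, \eqref{signs}. Then every solution of \eqref{phi}--\eqref{ctrl} with $R(0)\ge0$ exists for all $t\ge0$ and is bounded.\hfill\QED
\end{theorem}
{\em Proof:\/} By Statement~\ref{st1} we may assume \eqref{signs}, so that $m>0$ and $\ka\triangleq-\la_z/m>0$. Consider a solution on its maximal forward interval of existence.
\begin{enumerate}
\item Replace $\psi$ by $\eta\triangleq\psi-2\al\phi+\ka z$. The nonlinearity $W$ cancels in $\dot\psi-2\al\dot\phi$, and we obtain
\begin{equation}\label{normal}
\dot\phi=\ka z-\eta-\tfrac12\phi^3+f,\qquad \dot z=-\phi,\qquad \dot\eta=-m\eta+g,
\end{equation}
where
\[
f=-\tfrac32\phi^2-2\al\phi-3R(1+\phi),\qquad
g=(\la_\phi-3\al-2\al m-\ka)\,\phi+6\al R(1+\phi).
\]
All that matters about $f$ and $g$ is that they depend only on $\phi$ and $R$, with degrees in $\phi$ at most two and one, respectively.

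\item Let $h\triangleq\tanh z$, so that $|h|<1$ and $\dot h=-(1-h^2)\phi$. Define
\begin{equation}\label{V}
V\triangleq\tfrac12(\phi-h)^2+\tfrac12\ka z^2+\tfrac12\eta^2 .
\end{equation}
This function tends to $+\infty$ as $|(\phi,z,\eta)|\to\infty$. Along \eqref{normal},
\begin{align*}
\dot V&=(\phi-h)\bigl[\ka z-\eta-\tfrac12\phi^3+f+(1-h^2)\phi\bigr]-\ka z\phi-m\eta^2+\eta g\\
&=-\ka zh-\tfrac12\phi^4-m\eta^2+\eta\,(g-\phi+h)+\tfrac12h\phi^3+(\phi-h)\bigl[f+(1-h^2)\phi\bigr].
\end{align*}
Use $\eta\,(g-\phi+h)\le\frac m2\eta^2+\frac1{2m}(g-\phi+h)^2$. What then remains, apart from $-\ka zh-\frac12\phi^4-\frac m2\eta^2$, is a polynomial in $\phi$, $h$, $R$ of degree at most three in $\phi$. Since $|h|<1$, and $0\le R\le\bar R$ by Statement~\ref{st2}, we get
\begin{equation}\label{dV}
\dot V\le-\ka z\tanh z-\tfrac m2\eta^2-\tfrac12\phi^4+K\bigl(1+|\phi|^3\bigr),
\end{equation}
with a constant $K$ that depends only on $\bar R$ and the gains.

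\item The right-hand side of \eqref{dV} tends to $-\infty$ as $|(\phi,z,\eta)|\to\infty$, so it is at most $-1$ outside some closed ball. Let $L$ be the maximum of $V$ on this ball. Then $\dot V\le-1$ whenever $V>L$, and therefore $V(t)\le\max\{V(0),L\}$. Hence $\phi$, $z$, $\eta$ and $\psi=\eta+2\al\phi-\ka z$ are bounded, as is $R$. A solution that stays bounded exists for all $t\ge0$.\hfill\QED
\end{enumerate}

\section{Concluding remarks}\label{remarks}

None of the following is needed for Theorem~\ref{thm}.
\begin{enumerate}
\item The $\tanh$ term compensates for the zero of $T(s)$ at $s=0$. With $h=0$, the function \eqref{V} is the plain energy, whose derivative has no negative term in $z$. The shift by $h$ supplies the term $-\ka z\tanh z$. Because $h$ is bounded, the extra terms it creates are absorbed by $-\frac12\phi^4$ and $-m\eta^2$.

\item Under \eqref{signs} there is an ultimate bound common to all solutions. Indeed, $\dot R\le-2\si$ when $R\ge2$, so eventually $R\le2$. From then on, step~3 applies with the constant $L$ that corresponds to $\bar R=2$, and the solution enters the compact set $\{V\le L,\ 0\le R\le2\}$ and stays there. Boundedness also persists if bounded continuous disturbances are added to \eqref{phi} and \eqref{psi}, since they change $f$ and $g$ only by bounded terms.

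\item Condition \eqref{signs} is strictly weaker than (H1)--(H2). It leaves $\la_\phi$ free and allows linear controllers, $\al=0$. In contrast, $c_2-m=2\al-\frac98$, so (H1) and the identity in \eqref{freq} force $\al\ge\frac9{16}$.

\item The proof covers the boundary cases of (H1), in which one coefficient in \eqref{freq} vanishes. For example, the gains $(\la_\phi,\la_\psi,\la_z,\al)=(\frac{77}{16},-\frac{17}8,-1,\frac9{16})$ give $m=1$ and $\chi(s)=s^3+s^2+2s+1$, and they satisfy (H1)--(H2). The argument of \cite[Statement~3]{Shi26} needs a constant $k$ such that
\[
k\Re\bigl\{b(j\om)\overline{\chi(j\om)}\bigr\}\ge\tfrac14\om^2(\om^2+\la_\psi^2)\quad\hbox{for all }\om .
\]
For these gains the left-hand side is $\frac12k\om^2$, so no such $k$ exists. Theorem~\ref{thm} shows that the conclusion of \cite[Theorem~1]{Shi26} holds in such cases as well.

\item Under \eqref{signs} the stall dies out. The function $y=Re^{-2\si z}$ satisfies $\dot y=-\si(R+\phi^2)y$, which is the differential form of an identity in the appendix of \cite{Shi26}. Since $z$ is bounded, $\dot y\le-\si e^{2\si z}y^2\le-\delta y^2$ for some $\delta>0$. Hence $y$ and $R$ are $O(1/t)$ as $t\to\infty$.
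\end{enumerate}

\end{document}
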